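# How Narrow Can a Local Approximate Homomorphism Make a POMDP Search Tree?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang, Singh and Lewis argued that good abstractions become common once they may be both *local* and *approximate*, and they applied the idea to the history trees that UCT builds for POMDPs. We ask how much compression these two relaxations guarantee. We show that the depth-$H$ tree of every POMDP with $n$ hidden states has a local $\epsilon$-homomorphism with polynomially many classes per layer. For small $\epsilon$ and $H\gtrsim\log n$, the worst-case number is
$$\Big(\Theta\big(H^2\epsilon^{-1}\log(1/\epsilon)\big)\Big)^{n-1},$$
with absolute constants and no mixing or observability assumption. Neither relaxation suffices alone. Small abstractions must also sometimes *separate histories with identical beliefs*. In one two-state POMDP, 625 classes suffice at every depth, but every abstraction that keeps equal beliefs together needs $3^{\lfloor H/6\rfloor}$. Bottom-up aggregation is therefore exponentially suboptimal.

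**Keywords:** Abstraction; Homomorphisms; POMDPs; Planning

## 1. INTRODUCTION

Jiang, Singh and Lewis [1] improve UCT by sharing statistics among the nodes of its search graph. They relax MDP homomorphisms in two ways: nodes are grouped separately at each depth below the current state, and small errors in rewards and transitions are tolerated. One of their experiments treats the histories of a POMDP as states, following [2], in the hope that the abstraction will discover structure in belief space. We ask whether such structure must exist, and whether their bottom-up algorithm finds it.

Grids and covers of belief space approximate *values* [3, 4], but they need not be approximate homomorphisms. Two beliefs in one cell can move to opposite sides of a cell boundary, which gives the largest possible transition error however fine the grid is. Windows of recent observations give good models when the filter forgets its past [5, 6], but many filters do not. For an explicitly given model, minimizing an approximate quotient is NP-hard [7, 8], which says nothing about the size of the optimum. The abstractions of [1] are also the finite-valued approximate information states of [9] under total variation, so our bounds apply to those as well.

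We prove four results.

1) Every POMDP has a local approximate homomorphism whose width is polynomial in the depth. The bound does not depend on the numbers of actions and observations or on the probabilities in the model. A top-down rule computes the abstraction along each trajectory (§2).

2) The bound is tight simultaneously in depth, accuracy and number of hidden states. Fixed POMDPs come arbitrarily close to its exponent $2(n-1)$, and they have no finite global approximate homomorphism (§3).

3) Keeping equal beliefs together can raise the width from constant to exponential. The backwards-induction algorithm of [1] pays this price (§4).

4) If errors are excused on histories that every policy is unlikely to reach, the exponent falls to exactly $n-1$ (§5).

The closest lower bound we know is Wang's for deterministic approximate counting [10], which builds on [11]. Read as a statement about POMDPs, it gives width of order $H^{n-1}$. We borrow from these papers the idea of following the bounding box of each class, and we use a different growth argument to double the exponent. Section 5 uses Wang's potential function directly.

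Our upper bound starts from the classical fact that nonnegative matrices do not increase multiplicative error [12]. A similar fact is used to count automaton states in [13]. Rounding based on this alone gives a bound that depends on the smallest probability in the model. We remove that dependence with a restart rule that spends the allowed transition error.

### 1.1 Preliminaries: POMDPs and local homomorphisms

A POMDP $P$ has hidden states $\{0,\dots,m\}$, where $n=m+1\ge2$, finite sets of actions and observations, and a root belief. The matrix entry $M_{a,o}(i,j)$ is the probability of moving to $j$ and observing $o$ after action $a$ in state $i$. Rewards are vectors $r_a\in[0,1]^n$. For a nonnegative row vector $v$ we write $|v|$ for the sum of its entries, so $\sum_o|vM_{a,o}|=|v|$. Inequalities between vectors are coordinatewise.

A history is a sequence of action-observation pairs. The *search tree* consists of the positive-probability histories of lengths $0,\dots,H$. At a history $\tau$ with belief $b$, action $a$ has reward $R(\tau,a)=b\cdot r_a$. It produces $o$ with probability $p=|bM_{a,o}|$, and the new belief is $bM_{a,o}/p$. This is the local layered MDP of [1] with $d_{\max}=H+1$ and the terminal layer omitted.

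**Homomorphisms.** A local abstraction $h$ partitions each layer into classes. We write $\tau\sim\tau'$ for two nodes in one class, and $T_h(\tau,a)$ for the distribution of the next node's class. As in [1, 14], $h$ is an *$(\epsilon_T,\epsilon_R)$-homomorphism* if there are abstract rewards $\tilde R$ and transition distributions $\tilde T$ such that, for all $\tau$ and $a$,
$$|R(\tau,a)-\tilde R(h(\tau),a)|\le\epsilon_R,\tag{1}$$
$$\|T_h(\tau,a)-\tilde T(h(\tau),a)\|_1\le\epsilon_T.\tag{2}$$
Condition (2) applies at depths less than $H$. An *$\epsilon$-homomorphism* has $\epsilon_T=\epsilon_R=\epsilon$. These are the conditions under which the loss bounds of [1, 14] hold.

The *width* of $h$ is its largest number of classes in a layer. Let $W(P,H,\epsilon)$ be the least width of an $\epsilon$-homomorphism. A *global* homomorphism is a single partition of the histories of all lengths that satisfies (1) and (2). If it has $K$ classes, it gives local homomorphisms of width at most $K$ for every $H$.

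## 2. EVERY POMDP HAS A NARROW LOCAL ABSTRACTION

**Theorem 1 (Main Result).**

*(a) For every POMDP $P$ with $n$ hidden states, every $H\ge1$ and every $\epsilon\in(0,1]$,*
$$W(P,H,\epsilon)\le n(J+2)^{n-1},\qquad J=\Big\lceil \frac{6(H+1)}{\epsilon}\Big((H+1)\ln\frac6\epsilon+\ln 4n\Big)\Big\rceil.$$

*(b) If $\epsilon\le1/100$ and $H\ge10\ln 2n$, then*
$$\Big(10^{-6}\,\frac{H^2\ln(1/\epsilon)}{\epsilon}\Big)^{n-1}\le\ \max_P W(P,H,\epsilon)\ \le\Big(20\,\frac{H^2\ln(1/\epsilon)}{\epsilon}\Big)^{n-1},$$
*where $P$ ranges over POMDPs with $n$ hidden states.*

The base of the power is a product of two factors. Log-likelihood ratios must be followed over a range of order $H\ln(1/\epsilon)$. They must be resolved to order $\epsilon/H$, because rounding errors accumulate. We prove the upper bounds here and the lower bound in §3.

**Rounding.** Put
$$\rho=\epsilon/6,\qquad\delta=\rho/(H+1),\qquad\zeta=\rho^{H+1}/(4n).$$
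For a nonzero vector $w\ge0$ with largest entry $\mu$, define $z=\mathrm{Round}(w)$ as follows. Divide $w$ by $\mu$, replace entries smaller than $\zeta$ by zero, and round the others down to integer powers of $e^{-\delta}$. Then
$$\mu z_i\le w_i\le e^\delta\mu z_i\ \text{ if } z_i>0,\qquad w_i<\zeta\mu\ \text{ if }z_i=0.\tag{3}$$
Some entry of $z$ equals 1, and all entries lie in $\{0,1,e^{-\delta},\dots,e^{-J\delta}\}$. Hence Round takes at most $n(J+2)^{n-1}$ values.

**The abstraction.** Algorithm 1 labels each history by a rounded vector $z$. Histories of equal depth and equal label form a class. The algorithm also splits the true belief as $b=u+v$, where $u$ is the part that $z$ describes and $v$ is the part that rounding has discarded. The vectors $u$ and $v$ are not part of the label.

> **Algorithm 1** Top-down labeling of a trajectory.
>
> Start$(b)$: set $z=\mathrm{Round}(b)$, let $u$ be $b$ restricted to the support of $z$, and set $v=b-u$.
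>
> At the root, call Start on the root belief.
>
> On the pair $(a,o)$, put $M=M_{a,o}$, $p=|bM|$ and $b'=bM/p$.
> - If $|vM|/p>|v|/\rho$, *restart* by calling Start$(b')$.
> - Otherwise set $z'=\mathrm{Round}(zM)$, let $u'$ be $uM/p$ restricted to the support of $z'$, and set $v'=b'-u'$.

Given the model, a step takes $O(n^2)$ arithmetic and rounding operations and looks at no other branch of the tree.

**Lemma 2.** *Algorithm 1 is well defined. At every node of depth $d\le H$ we have $u,v\ge0$, and*

*(i) $\lambda z\le u\le\lambda e^{(d+1)\delta}z$ for some $\lambda>0$;*

*(ii) $|v|\le\eta_d$, where $\eta_d=2n\zeta\sum_{j=0}^d\rho^{-j}\le\rho$.*

*Proof.* We have $\eta_d\le4n\zeta\rho^{-H}=\rho$. After a call to Start, both claims follow from (3).

Consider a step from depth $d$ without a restart, and put $u^\circ=uM/p$. The discarded mass carried forward is $|vM|/p\le\eta_d/\rho<\eta_{d+1}<1$, so $u^\circ\ne0$. Since $M$ is nonnegative, (i) gives
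$$(\lambda/p)\,zM\le u^\circ\le(\lambda/p)\,e^{(d+1)\delta}zM.$$
In particular $zM\neq0$, so $z'$ is defined. Let $\mu$ be the largest entry of $zM$ and put $\lambda'=\lambda\mu/p$. By (3), claim (i) holds at the child with $\lambda'$.

Also $\lambda'\le\max_iu^\circ_i\le1$. So each entry of $u^\circ$ outside the support of $z'$ is at most $e^\rho\zeta\lambda'\le2\zeta$. Therefore
$$|v'|\le|vM|/p+2n\zeta,\tag{4}$$
which is at most $\eta_d/\rho+2n\zeta=\eta_{d+1}$. ∎

*Proof of the upper bounds in Theorem 1.* Fix a node and put $q=z/|z|$. By Lemma 2, $b\ge\lambda|z|q$ and
$$\lambda|z|\ge e^{-\rho}|u|\ge e^{-\rho}(1-\rho)\ge1-2\rho.$$
Thus $b$ and $q$ are within $2\rho$ in total variation, and $\tilde R(z,a)=q\cdot r_a$ satisfies (1).

For an action $a$, let $f(o)=\mathrm{Round}(zM_{a,o})$, with a fixed default label if $zM_{a,o}=0$. Define $\tilde T(z,a)$ as the law of $f(o)$ when $o$ has probability $|qM_{a,o}|$. Replacing $q$ by $b$ changes this law by at most $2\rho$ in total variation.

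The child's actual label differs from $f(o)$ only after a restart. There are no restarts if $v=0$. Otherwise their total probability is
$$\sum_{o\text{ restarts}}|bM_{a,o}|\le\sum_o\rho\,\frac{|vM_{a,o}|}{|v|}=\rho.$$
The $\ell_1$ error in (2) is therefore at most $2(2\rho+\rho)=\epsilon$. If $\tilde T$ gives mass to labels unused in the next layer, moving that mass to a used label does not increase the error. This proves (a).

Under the hypotheses of (b) we have $H\ge14$, $\ln(6/\epsilon)\le1.39\ln(1/\epsilon)$ and $\ln4n\le H/5$. These give $J+2\le10H^2\ln(1/\epsilon)/\epsilon$. Finally, $n\le2^{n-1}$. ∎

## 3. BOUNDING THE WIDTH FROM BELOW

**Sensor POMDPs.** As in the *rockSample* domain used in [1], the agent studies a fixed hidden state with sensors of different strengths. Let $\epsilon\le1/100$ and $H\ge10\ln2n$. Put $D=\lfloor H/5\rfloor$, so that $D\ge H/10\ge\ln2n$.

Choose an integer $\Lambda\ge1$ with $e^{-2\Lambda}>4\epsilon$. Choose a finite set $\Gamma=-\Gamma\subset[-\Lambda,\Lambda]$ that contains every integer of that interval. The hidden state is uniformly distributed and never changes. The reward is 1 in state 0 and zero elsewhere. An action is a vector $g\in\Gamma^m$. In state $i$ it produces a *hit* with probability $e^{g_i-\Lambda}/4$, where $g_0=0$, and a *miss* otherwise. Under every belief, the probability of a hit lies in $(\epsilon,1/4]$.

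A *word* is a history containing only hits. Its *position* $x\in\mathbb R^m$ is the sum of its actions. Its belief is proportional to $(1,e^{x_1},\dots,e^{x_m})$, so its reward is $1/(1+\sum_ie^{x_i})$.

Fix an $\epsilon$-homomorphism of width $W$. The next three lemmas show that merges cannot be undone, that classes must stay small, and that narrow layers force classes to grow.

**Lemma 3.** *If two words of depth less than $H$ share a class, so do their extensions by the same action and a hit.*

*Proof.* By (2), their next-class distributions are within $\epsilon$ in total variation. Let $A,A'$ be the classes reached after a hit and $B,B'$ those reached after a miss.

If $B\ne B'$, then $B$ has probability at least $3/4$ from the first word and at most $1/4$ from the second. So $B=B'$. If $A\neq A'$, then one of them, say $A$, differs from $B$. It has probability greater than $\epsilon$ from the first word and zero from the second, a contradiction. ∎

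**Lemma 4.** *If two words of depth at most $2D$ share a class, their positions satisfy $\|x-x'\|_\infty\le100\epsilon$.*

*Proof.* Exchanging the words if necessary, choose $i$ with $\Delta:=\|x'-x\|_\infty=x_i'-x_i$. Note that $\|x\|_\infty\le2\Lambda D$.

Append to both words the same $3D$ integer actions, chosen to sum to $-\lfloor x_i\rfloor$ in coordinate $i$ and to $-3\Lambda D$ in every other coordinate. The new words have depth at most $H$, and they share a class by Lemma 3. Call their positions $y$ and $y'$. Then $y_i\in[0,1)$ and $\sum_{j\ne i}e^{y_j}\le me^{-\Lambda D}\le1/2$.

Put $Z=1+\sum_je^{y_j}\le4.5$, and define $Z'$ likewise. Then
$$Z'-Z\ge(e^\Delta-1)-\tfrac12(1-e^{-\Delta})\ge\Delta/2.$$
By (1),
$$2\epsilon\ge\frac1Z-\frac1{Z'}\ge\frac{\Delta}{2Z^2+Z\Delta}\ge\frac\Delta{40.5+4.5\Delta}.$$
Hence $\Delta\le81\epsilon/(1-9\epsilon)\le100\epsilon$. ∎

**Lemma 5.** *Let $G\subset[0,1]$ consist of $N$ points that are pairwise at least $\sigma$ apart, each a sum of $j$ elements of $\Gamma$. If $\sigma\lfloor D/j\rfloor\ge\epsilon$, then $W\ge(\Lambda DN/404)^m$.*

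*Proof.* Put $L=\lfloor D/j\rfloor$. The *spread* of a set of words is the sum of the $m$ side lengths of the bounding box of their positions. Call the points of $(4\mathbb Z\cap[0,\Lambda D])^m$ *centers*. There are $K\ge(\Lambda D/4)^m$ of them, and each is the position of a word of depth $D$.

For each center $c$ we construct sets $F_0,\dots,F_L$. The set $F_t$ will lie in one class at depth $D+tj$. It will contain an *anchor*, a word whose position is in the cube $c+[-1,1]^m$. Let $F_0$ consist of one word at position $c$.

Suppose $F_t$ is given, with anchor at $x$. Put $s_i=1$ if $x_i\le c_i$ and $s_i=-1$ otherwise. For each $g\in G^m$, fix a block of $j$ actions whose sum is $(s_ig_i)_i$. Appending any of these blocks to the anchor keeps it in the cube.

Let $w_{c,t}$ be the number of classes met by these $N^m$ extensions of the anchor. Some set $E\subset G^m$ with $|E|\ge N^m/w_{c,t}$ leads to a single class. Let $F_{t+1}$ consist of all words of $F_t$ extended by all blocks from $E$. By Lemma 3, $F_{t+1}$ lies in that class. Any extension of the old anchor in $F_{t+1}$ serves as the new anchor.

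Let $N_i$ be the number of values that coordinate $i$ takes on $E$. Then $\prod_iN_i\ge|E|$. Side lengths add under sums of sets. By the AM-GM inequality, the spread therefore grows by at least
$$\sigma\sum_i(N_i-1)\ge\sigma m\big(Nw_{c,t}^{-1/m}-1\big).$$
By Lemma 4, the spread of $F_L$ is at most $100\epsilon m$. Thus, for every center,
$$\sigma\sum_{t=0}^{L-1}\big(Nw_{c,t}^{-1/m}-1\big)\le100\epsilon.\tag{5}$$

Cubes with different centers are at $\ell_\infty$-distance at least $2>100\epsilon$. By Lemma 4, no class is counted for two centers, so $\sum_cw_{c,t}\le W$ for each $t$. By convexity, the average of $w_{c,t}^{-1/m}$ over $c$ is at least $(K/W)^{1/m}$.

Averaging (5) over $c$ and using $\sigma L\ge\epsilon$ gives $N(K/W)^{1/m}\le101$. Hence $W\ge K(N/101)^m\ge(\Lambda DN/404)^m$. ∎

*Proof of the lower bound in Theorem 1.* Take $\Lambda=\lfloor\frac14\ln(1/\epsilon)\rfloor$. Then $\Lambda\ge\max\{1,\frac18\ln(1/\epsilon)\}$ and $e^{-2\Lambda}\ge\sqrt\epsilon>4\epsilon$. Take $N=\lfloor D/\epsilon\rfloor$ and $\Gamma=\frac1N\mathbb Z\cap[-\Lambda,\Lambda]$.

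Lemma 5 applies with $G=\{0,\frac1N,\dots,\frac{N-1}N\}$, $\sigma=1/N$ and $j=1$. Since $D\ge H/10$ and $N\ge H/(20\epsilon)$,
$$W^{1/m}\ge\frac{H^2\ln(1/\epsilon)}{646400\,\epsilon}.\qquad∎$$

### 3.1 From worst-case to fixed POMDPs

The sensors above depend on $H$. Sensors with incommensurable strengths give nearly the same exponent in a single POMDP.

**Theorem 6.** *For all $n,k\ge2$ there is a POMDP $P$ with $n$ hidden states, $(2k+1)^{n-1}$ actions and two observations such that*
$$W(P,H,1/100)\ge\big(c_kH^{2-1/k}\big)^{n-1}$$
*for all sufficiently large $H$, where $c_k>0$ depends only on $k$. In particular, $P$ has no global $1/100$-homomorphism with finitely many classes.*

*Proof.* Let $\theta=2^{1/k}$, $\Lambda=1$ and
$$\Gamma=\{0,\pm1\}\cup\{\pm(\theta^l-1):1\le l<k\}.$$
Take $H$ large enough that $Q=\lfloor D^{1/k}/(4k)\rfloor\ge1$. Let $G$ consist of the fractional parts of the numbers $\sum_{l=1}^{k-1}a_l(\theta^l-1)$, with integers $0\le a_l<Q$. Each of these is a sum of $j=2kQ$ elements of $\Gamma$, after padding with zeros.

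Two different coefficient tuples give points whose difference is $\xi=\sum_{l=0}^{k-1}e_l\theta^l$. Here the $e_l$ are integers, not all zero, $|e_l|<Q$ for $l\ge1$, and $|\xi|<1$. Since $X^k-2$ is irreducible, $\xi$ is a nonzero algebraic integer.

Replacing $\theta$ by another root of $X^k-2$ changes $\xi$ by at most $4(k-1)Q$, so the result has modulus at most $4kQ$. The product over all $k$ roots is a nonzero integer. Therefore $|\xi|\ge\sigma:=(4kQ)^{-(k-1)}$, and $G$ has $N=Q^{k-1}$ points.

Since $j\le D$, we have $\sigma\lfloor D/j\rfloor\ge D/(4kQ)^k\ge1$. Lemma 5 gives $W^{1/m}\ge DQ^{k-1}/404$, which is of order $H^{2-1/k}$. ∎

So $2(n-1)$ is the least exponent of $H$ that is valid for every fixed POMDP with $n$ hidden states.

## 4. MERGING EQUAL BELIEFS HURTS

Call a local abstraction *belief-based* if histories with equal depth and equal belief always share a class. Such histories are exactly equivalent, so this looks like a harmless requirement. Algorithm 1 does not meet it, and we now show that no algorithm with its guarantee can.

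The obstruction is transitivity. Merging two nodes forces merges among their descendants, and equal beliefs link these merges into long chains. A related effect is classical for incompletely specified automata, whose minimization uses overlapping covers instead of partitions [15].

**Claim.** *The width needed by belief-based homomorphisms is not bounded by any function of $n$, $H$ and $\epsilon$.*

*Proof by example.* Take two hidden states, one observation, $H=2$ and $\epsilon=1/4$. The reward is the probability $p$ of state 1. For each $i\in\{0,\dots,N\}$, one action sets $p$ to $i/N$ and another maps $p$ to $(p+i/N)/2$.

Transitions are deterministic, so by (2) merged nodes have merged children. If $i/N\sim(i+s)/N$ at depth 1 with $s\geq 1$, then $(i+t)/2N\sim(i+t+s)/2N$ at depth 2 for all $t\in\{0,\dots,N\}$. Chaining $t=0,s,2s,\dots$ puts two rewards more than $1/2$ apart in one class, contrary to (1). So the width is at least $N+1$. ∎

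The example uses many actions. A fixed POMDP can build the same chains by using depth.

**Theorem 7.** *There is a POMDP with two hidden states, five actions and one observation for which the following hold.*

*(a) It has a global $(0,1/6)$-homomorphism with 625 classes.*

*(b) If $\epsilon_T<1$ and $\epsilon_R\le1/6$, every belief-based local $(\epsilon_T,\epsilon_R)$-homomorphism separates all distinct beliefs at each depth $d\le H/6$. Its width is at least $3^{\lfloor H/6\rfloor}$.*

**Domain description.** The hidden state starts at 0, and the reward equals the hidden state. A *digit* action $a\in\{0,1,2,3\}$ keeps the state with probability $2/3$. Otherwise it redraws the state, choosing 1 with probability $a/3$. A fifth action $\star$ resets the state to 0 with probability $1/4$.

Write a belief as $y=3\Pr(\text{state}=1)$. The reward is $y/3$, and the actions are the maps
$$a:\ y\mapsto(2y+a)/3,\qquad\star:\ y\mapsto3y/4.$$
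The digits $a_1,\dots,a_k$ send $y$ to $(2^ky+t)/3^k$, where $t=\sum_ia_i2^{k-i}3^{i-1}$. Let $I_k$ be the set of possible values of $t$.

**Lemma 8.** *For $k\ge1$, the set $I_k$ contains $3^k+1$ consecutive integers.*

*Proof.* We have $I_1=\{0,1,2,3\}$ and $I_{k+1}=\{2t+a3^k:t\in I_k,\ 0\le a\le3\}$. Suppose $I_k$ contains the integers of $[\alpha,\alpha+3^k]$. Digits 0 and 2 then give all even integers of $[2\alpha,\,2\alpha+4\cdot3^k]$. Digits 1 and 3 give all odd integers of $[2\alpha+3^k,\,2\alpha+5\cdot3^k]$. These two intervals overlap in an interval of length $3^{k+1}$. ∎

*Proof of Theorem 7.* (a) Label a history by its last four actions. Pad short histories on the left with $\star$, which fixes $y=0$. The label and the action determine the next label, so the transition error is zero. Rewards within a class differ by at most $(3/4)^4<1/3$, so the midpoint of their range satisfies (1).

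(b) Distinct point masses are at $\ell_1$-distance $2>2\epsilon_T$. Hence merged nodes remain merged under every common sequence of actions.

Suppose that beliefs $y<y'$ are merged at depth $d$, where $1\le d\le H/6$. A belief reached by $i$ digits and $d-i$ stars is an integer multiple of $3^{-i}4^{-(d-i)}$. After $d$ further stars it is an integer multiple of $2^{-4d}$.

Apply these $d$ stars to both beliefs and put $k=4d$. We obtain merged beliefs $Y/2^k$ and $(Y+s)/2^k$, with integers $Y$ and $s\ge1$. Now apply every string of $k$ digits. At depth $6d$ this gives
$$\frac{Y+t}{3^k}\sim\frac{Y+t+s}{3^k}\qquad\text{for all }t\in I_k.$$

Because the abstraction is belief-based, $\sim$ is an equivalence relation on these numbers. Take the interval $[\alpha,\alpha+3^k]$ from Lemma 8 and chain the relations for $t=\alpha,\alpha+s,\dots,\alpha+\lfloor3^k/s\rfloor s$. The two ends of the chain differ by $(\lfloor3^k/s\rfloor+1)s/3^k>1$. Their rewards differ by more than $1/3\ge2\epsilon_R$, contrary to (1).

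Finally, digits alone reach $|I_d|>3^d$ distinct beliefs at each depth $d\ge1$. ∎

Distinct beliefs have distinct rewards in this domain, so exact local homomorphisms also have exponential width. Together with Theorem 6, this shows that both relaxations of [1] are needed for Theorem 1.

**Bottom-up aggregation.** The backwards-induction algorithm of [1] scans each layer, starting from the deepest. It assigns a node to an existing representative that passes its reward and transition tests, and otherwise makes the node a new representative. The choice among passing representatives is left open in [1]. We take the earliest.

**Corollary 9.** *On the search tree of Theorem 7, with parameters $\epsilon_T<2$ and $\epsilon_R=1/6$ and any scanning order, that algorithm returns width at least $3^{\lfloor H/6\rfloor}$. The optimum is at most 625.*

*Proof.* Transitions are deterministic, so the transition test passes only when corresponding children share classes. The output is therefore a $(0,1/6)$-homomorphism.

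It is belief-based, by induction from the deepest layer. Two nodes with equal beliefs have equal rewards and, by induction, equal next classes. They pass the tests against the same representatives, so the later node receives the representative of the earlier one. Now apply Theorem 7. ∎

Theorem 7(b) also covers every method that first computes the coarsest exact homomorphism and then merges further.

## 5. EXCUSING UNLIKELY HISTORIES HALVES THE EXPONENT

Conditions (1) and (2) constrain every node, and the words of §3 are exponentially unlikely. To measure how much this matters, fix $\beta\in(0,1)$. Call an abstraction a *$\beta$-lenient $\epsilon$-homomorphism* if, for some $\tilde R$ and $\tilde T$, every policy has probability at most $\beta$ of visiting a node at which (1) or (2) fails.

**Theorem 10.** *(a) For $\epsilon\le1$, every POMDP with $n$ hidden states has a $\beta$-lenient $\epsilon$-homomorphism of width at most*
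$$n\Big(\frac{6(H+1)}\epsilon\ln\frac{12n(H+1)}{\beta\epsilon}+3\Big)^{n-1}.$$

*(b) For $H\ge2$ and $\epsilon\le1/(8m^2)$, some POMDP with $n=m+1$ hidden states requires width at least*
$$\tfrac12\big(\lfloor H/2\rfloor\,\lfloor1/(8m^2\epsilon)\rfloor\big)^{n-1}.$$

For fixed $n$ and $\beta$, the worst-case width is thus $(H/\epsilon)^{n-1}$ up to logarithmic factors.

*Proof.* (a) Run Algorithm 1 without restarts and with $\zeta=\beta\rho/(2n(H+1))$. The number of labels is then as stated. If $zM=0$, give the child the default label and set $v'=b'$. Call a node *bad* if $|v|>\rho$, and give all its descendants the default label.

The proofs of Lemma 2(i) and of (4) use only that $uM\ne0$, which is equivalent to $zM\ne0$. Inequality (4) is immediate when $uM=0$. So the proof of Theorem 1(a) gives (1) and (2) at every node before the first bad one.

Averaging (4) over observations shows that $|v|$ grows by at most $2n\zeta$ per step in expectation, under any policy. Stop at the first bad node or at depth $H$. The stopped value of $|v|$ has expectation at most $2n\zeta(H+1)=\beta\rho$. By Markov's inequality, a bad node is reached with probability at most $\beta$.

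(b) We adapt Wang's potential argument [10]. Put $D=\lfloor H/2\rfloor$ and $N=\lfloor1/(8m^2\epsilon)\rfloor$. There is one observation, so each node is reached with certainty by some policy and none is excused. As in §4, merged nodes have merged children.

The actions are triples $(t,g,i)$ with $1\le t\le H$, $g\in\{0,\dots,N\}^m$ and $1\le i\le m$. Such an action pays 1 in state $i$ and zero elsewhere. With probability $1/t$ it redraws the state, choosing each $l\ge1$ with probability $g_l/(mN)$ and state 0 otherwise.

Consider only histories whose $t$-th action has first component $t$, for every $t$. Let $x$ be the sum of their vectors $g$. At depth $t\ge1$, state $l\ge1$ has probability $x_l/(mNt)$. By (1), within a class at depth $t\le2D$, each $x_l$ varies by at most $4\epsilon mND\le D/(2m)$.

For a class $C$ containing such histories, let $\ell(C)$ be the coordinatewise minimum of their vectors $x$, and let $U(C)$ be the maximum of $|x|$. For $x\in B=\{0,\dots,ND\}^m$ and $D\le t\le2D$, define
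$$\phi_t(x)=\max\{U(C)-|x|:\ C\text{ has depth }t,\ \ell(C)\le x\}.$$
Every such $x$ is reached at depth $t$, so $\phi_t(x)\ge0$. The bound on variation gives $\phi_t(x)\le D/2$.

Let $t<2D$ and let $C$ attain the maximum. Appending an action with $g=0$ shows that $\phi_{t+1}(x)\ge\phi_t(x)$. If $x\ne\ell(C)$, then $\ell(C)+e_l\le x$ for some unit vector $e_l$. Appending an action with $g=e_l$ then gives $\phi_{t+1}(x)\ge\phi_t(x)+1$.

If the width is $W$, at most $W$ points of $B$ have the form $\ell(C)$ at each depth. Summing over $x$ and $t$ gives $D(|B|-W)\le|B|D/2$, so $W\ge|B|/2$. ∎

## 6. CONCLUSION AND FUTURE WORK

Locality and approximation together compress the search tree of every finite POMDP to width polynomial in its depth, and neither does so alone. The sharp exponent is $2(n-1)$ when every history must be modeled accurately, and $n-1$ when unlikely histories are excused. Reaching polynomial width can require separating histories that are exactly equivalent, which bottom-up aggregation does not do.

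These results concern the size of abstractions. They do not bound the running time of UCT, and Algorithm 1 uses the model. It remains open whether comparably narrow abstractions can be learned efficiently from sampled trajectories, and whether a single fixed POMDP attains the exponent $2(n-1)$.

## 7. REFERENCES

[1] N. Jiang, S. Singh, and R. Lewis. Improving UCT planning via approximate homomorphisms. In *AAMAS*, pages 1289–1296, 2014.

[2] D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. In *NIPS*, 2010.

[3] W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 39(1), 1991.

[4] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

[5] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 23, 2022.

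[6] N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

[7] E. Even-Dar and Y. Mansour. Approximate equivalence of Markov decision processes. In *COLT*, 2003.

[8] S. Kiefer and Q. Tang. Approximate bisimulation minimisation. In *FSTTCS*, 2021.

[9] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 23, 2022.

[10] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[11] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *PODS*, 2022.

[12] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85, 1957.

[13] C. Dwork and L. Stockmeyer. A time complexity gap for two-way probabilistic finite-state automata. *SIAM Journal on Computing*, 19(6), 1990.

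[14] B. Ravindran and A. G. Barto. Approximate homomorphisms: A framework for non-exact minimization in Markov decision processes. In *International Conference on Knowledge-Based Computer Systems*, 2004.

[15] M. C. Paull and S. H. Unger. Minimizing the number of states in incompletely specified sequential switching functions. *IRE Transactions on Electronic Computers*, EC-8(3), 1959.
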